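\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Sidak}{\v{S}id\'ak}

\begin{document}

\title{\Sidak's Inequality for Hotelling Ellipsoids and Well-Conditioned
Studentized Rectangles, Given Enough Degrees of Freedom}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Monte Carlo estimates are often displayed in several panels, each with its own
confidence region. If the covariance matrix is known, the Gaussian correlation
inequality shows that the joint coverage is at least the product of the panels'
levels. We ask whether this survives Studentization, in the normal--Wishart
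model with $m$ degrees of freedom and arbitrary dependence between panels. For
Hotelling ellipsoids we prove that it does, with no error term, provided that
every dimension and every critical value of $T^2$ is at most $m/16$ and the
product of the levels is at least $e^{-m}$. In particular, \Sidak's correction
is valid for $q$ ellipsoids of dimension at most $k$, at overall level
$1-\alpha\ge1/2$, once $m\ge 25k+65\log(q/\alpha)$. We prove the same bound for
hyperrectangles when the correlation matrix within each panel has eigenvalues
at least $\lambda$, the critical values lie in $[1,t]$, there are at most
$e^{t^2}/2$ coordinates, the product of the levels is at least $1/2$, and
$m\ge Ct^6/\lambda^2$ for an absolute constant $C$. Without restrictions, the
bound for hyperrectangles fails for every $m$. The results carry over
asymptotically to means and quantiles of strongly mixing output cut into a
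fixed number of batches.

\smallskip
\noindent\textbf{Keywords.} Batch means, Gaussian correlation inequality,
Hotelling's $T^2$, Markov chain Monte Carlo, simultaneous confidence regions,
Wishart distribution.
\end{abstract}

\section{Introduction}\label{sec:intro}

A Monte Carlo experiment usually ends in a display with many panels, each
showing a few estimated means and quantiles. \citet{RFVJ} argue that the
simulation error of all these estimates should be reported simultaneously. They
prove a joint central limit theorem and calibrate a hyperrectangle by using an
estimated covariance matrix in place of the true one. They list \Sidak's
correction among the conservative alternatives. Both the calibration and the
correction are justified by consistency of the covariance estimate. That
estimate, however, is built from a limited number of batches, and a large
display can contain more estimates than there are batches.

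When the number of batches is held fixed, the error has a normal limit and the
covariance estimate has an independent Wishart limit with, say, $m$ degrees of
freedom. Let $A_j$ be the event that the Studentized region of the $j$th panel
covers its target. We study the inequality
\begin{equation}\label{eq:product}
 \Pr(A_1\cap\dots\cap A_q)\ \ge\ \Pr(A_1)\cdots\Pr(A_q).
\end{equation}
It says that independence between panels is the least favorable case. It
therefore gives the exact worst-case coverage of regions that are built one
panel at a time.

The question goes back to \citet{Dunn}. For known variances,
\eqref{eq:product} was proved for intervals by \citet{Sidak67} and
\citet{Khatri}, and for all symmetric convex regions by \citet{Royen}. It is
harder when each region has its own variance estimate, because coverage then
asks for a small numerator and a large denominator. \citet{Scott} claimed the
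result for Student intervals, but the argument relies on an inequality for
large absolute values of normal variables to which \citet{Sidak71} gave a
counterexample. The classical positive results concern two intervals
\citep{Halperin} or special correlation structures \citep{Khatri,Sidak71,KR}.
We know of no earlier proof of \eqref{eq:product}, under unrestricted
dependence between panels, for panels that contain more than one Studentized
coordinate.

The analogous questions for moments have recently been settled. \citet{OG}
proved the Gaussian product inequality, \citet{MO} extended it to a class built
from completely monotone functions, and \citet{Wang} proved it for powers of
disjoint principal minors of a Wishart matrix. The last paper is the closest to
ours, and we take from it the idea of using logarithmic subharmonicity along a
Schur complement. That idea does not yield \eqref{eq:product} directly, because
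the coverage probability given the Wishart matrix is not logarithmically
subharmonic (Remark~\ref{rem:notsub}).

We prove \eqref{eq:product} in two settings. The first is Hotelling ellipsoids
whose dimensions and critical values are at most $m/16$, with the right side of
\eqref{eq:product} at least $e^{-m}$. This allows panels of dimension
proportional to $m$ and a number of panels exponential in $m$. The second is
hyperrectangles whose within-panel correlation matrices have eigenvalues
bounded away from zero, with the right side at least $1/2$. For $p$ coordinates
and critical values between $1$ and a multiple of $\sqrt{\log p}$, it suffices
that $m$ exceed a constant multiple of $\log^3p$. This is an exact Gaussian
correlation inequality for Student statistics. We also show that, unlike
Royen's inequality, it is false in full generality.

Both proofs write a covariance as the integral of a quantity that is positive
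outside a set of very small probability. The positive and negative parts carry
the same factor, a sum of squared correlations between panels. Hence no error
term is left, however close to independent the panels may be.

\begin{example}\label{ex:intro}
\citet{RFVJ} estimate the two endpoints of a credible interval for each of
eight schools. Take $316$ batches, about the number that their rule gives for
$10^5$ draws, so that $m=315$. A bivariate Hotelling statistic exceeds $t^2$
with probability $(1+t^2/m)^{-(m-1)/2}$. Giving each school the level
$.90^{1/8}$ leads to $t^2=8.82$, which is below $m/16$. By
Theorem~\ref{thm:ellipsoid}, the eight ellipses have joint coverage at least
$.90$ in the normal--Wishart model, whatever the dependence between schools.
The theorem still applies at overall level $.90$ with $1400$ such panels. In
that case the $2800\times2800$ covariance estimate is singular and no joint
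Wald ellipsoid exists.
\end{example}

Section~\ref{sec:ellipsoid} treats ellipsoids. Section~\ref{sec:rect} treats
hyperrectangles and gives the counterexample. Section~\ref{sec:appl} applies
the results to simulation output, and Section~\ref{sec:final} describes what is
left open.

\section{Joint coverage of ellipsoids}\label{sec:ellipsoid}

Let $Z,Z^{(1)},\dots,Z^{(m)}$ be independent $N_p(0,\Sigma)$ vectors and set
$W=\sum_{l=1}^m Z^{(l)}Z^{(l)\prime}$. The panels are the sets of a partition
$J_1,\dots,J_q$ of $\{1,\dots,p\}$, with sizes $k_1,\dots,k_q$. A subscript $J$
selects a subvector or a principal submatrix. Throughout, each $\Sigma_{J_j}$
is nonsingular. The matrix $\Sigma$ may be singular, so panels may repeat one
another's coordinates or contain linear combinations of them. We write
$|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and
$\preceq$ for the positive semidefinite order.

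We use three known facts.
\begin{enumerate}
\item[(R)] A centered Gaussian measure $\gamma$ satisfies
$\gamma(\bigcap_jK_j)\ge\prod_j\gamma(K_j)$ for finitely many closed convex
sets with $K_j=-K_j$ \citep{Royen}.
\item[(P)] Integrating a log-concave function over some of its variables gives
a log-concave function of the others \citep{Prekopa}.
\item[(C)] An $L$-Lipschitz function $f$ of a standard normal vector satisfies
$\Pr(f\le Ef-x)\le e^{-x^2/(2L^2)}$ for $x>0$. An $m\times k$ matrix $G$ of
independent standard normals satisfies
$\Pr(\|G\|>\sqrt m+\sqrt k+x)\le e^{-x^2/2}$ \citep[see][]{DS}.
\end{enumerate}

Hotelling's statistic for the $j$th panel is
$H_j=m\,Z_{J_j}'W_{J_j}^{-1}Z_{J_j}$. The ratio $H_j/m$ is distributed as
$\chi^2_{k_j}/\chi^2_{m-k_j+1}$, with independent numerator and denominator.

\begin{theorem}\label{thm:ellipsoid}
Let $\pi_j=\Pr(H_j\le t_j^2)$. Suppose that $k_j\le m/16$ and
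$0<t_j^2\le m/16$ for every $j$, and that $\pi_1\cdots\pi_q\ge e^{-m}$. Then
\[
 \Pr\left(H_1\le t_1^2,\dots,H_q\le t_q^2\right)\ \ge\ \pi_1\cdots\pi_q ,
\]
with equality if and only if $Z_{J_1},\dots,Z_{J_q}$ are independent.
\end{theorem}

\begin{proof}
\emph{Step 1: removing the numerators.} Note that $m\ge16$. Write
$\Sigma=V'V$, $Z=V'\xi$ and $W=V'Y'YV$, where $V$ is $p\times p$ and all
entries of $\xi\in\R^p$ and $Y\in\R^{m\times p}$ are independent standard
normals. Let the columns of $B_j\in\R^{p\times k_j}$ be an orthonormal basis
for the span of the columns of $V$ indexed by $J_j$. With $S_j=B_j'Y'YB_j$ we
have $H_j=m\,\xi'B_jS_j^{-1}B_j'\xi$. Put $c_j=t_j^2/m\le1/16$ and
\[
 F_j(S)=\Pr\left(\zeta'S^{-1}\zeta\le c_j\right),\qquad \zeta\sim N(0,I_{k_j}),
\]
so that $EF_j(S_j)=\pi_j$. Applying (R) to $\xi$, given $Y$, yields
\begin{equation}\label{eq:royen}
 \Pr\left(H_j\le t_j^2\text{ for all }j\right)\ \ge\ E\prod_{j=1}^qF_j(S_j).
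\end{equation}
We show by induction on $q$ that the right side is at least $\prod_j\pi_j$. The
case $q=1$ is trivial. Let $\Pi=\prod_{j\ge2}F_j(S_j)$. The induction
hypothesis gives $E\Pi\ge\prod_{j\ge2}\pi_j$, and hence
\begin{equation}\label{eq:mass}
 E\Pi\ \ge\ \pi_1E\Pi\ \ge\ e^{-m}.
\end{equation}
It remains to prove that $\Cov(F_1(S_1),\Pi)\ge0$. From now on, $r=m-k_1+1$.

\emph{Step 2: a lower bound for a Laplacian.} Fix $j\ge2$ and drop this index
from $F_j$, $c_j$ and $k_j$. The substitution $\zeta=S^{1/2}x$ gives
\begin{equation}\label{eq:logF}
 \log F(S)=\tfrac12\log\det S+\log N(S)+\text{const},\qquad
 N(S)=\int_{|x|^2\le c}e^{-x'Sx/2}\,dx .
\end{equation}
Let $E_S$ and $\Var_S$ refer to the density $e^{-x'Sx/2}/N(S)$ on this ball.
With $\sigma$ the surface measure (counting measure if $k=1$), define
\[
 M=E_S(xx'),\qquad
 D=\frac1{\sqrt c\,N(S)}\int_{|x|^2=c}xx'\,e^{-x'Sx/2}\,\sigma(dx).
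\]
By reflection symmetry, $M$ and $D$ are diagonal in any orthonormal eigenbasis
of $S$. The divergence theorem gives, for $w\in\R^k$,
\begin{equation}\label{eq:div}
 I-SM=D,\qquad (k+2)\,w'Mw-E_S\left[(w'x)^2\,x'Sx\right]=c\,w'Dw .
\end{equation}
The first identity comes from the gradients of the functions $x_ie^{-x'Sx/2}$,
and the second from the vector field $(w'x)^2e^{-x'Sx/2}x$. If $v_0$ is the
volume of the ball, then $N(S)\le v_0$ and
$\int xx'\,\sigma(dx)=\sqrt c\,v_0I$. Together with \eqref{eq:div}, this shows
that
\begin{equation}\label{eq:D}
 e^{-c\|S\|/2}I\preceq D\preceq I .
\end{equation}

By \eqref{eq:logF}, the gradient of $\log F$ is
$\frac12(S^{-1}-M)=\frac12S^{-1}D$. Its second derivative in the direction
$wz'+zw'$ is
\[
 \mathcal H(z)=-(w'S^{-1}z)^2-(w'S^{-1}w)(z'S^{-1}z)+\Var_S\left[(w'x)(z'x)\right].
\]
The set $\{(\zeta,S):S\succ0,\ \zeta'S^{-1}\zeta\le c\}$ is convex, so $\log F$
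is concave by (P). Thus $\mathcal H$ is a nonpositive quadratic form in $z$. If
$\sum_lz_lz_l'\preceq S$, then $\sum_l\mathcal H(z_l)$ is at least the value it
takes when $\sum_lz_lz_l'=S$. That is,
\begin{align}
 \sum_l\mathcal H(z_l)
 &\ge-(k+1)\,w'S^{-1}w+E_S\left[(w'x)^2x'Sx\right]-w'MSMw\notag\\
 &=-w'\left\{S^{-1}(kD+D^2)+cD\right\}w, \label{eq:trace}
\end{align}
where the equality uses \eqref{eq:div}.

Now fix $G\in\R^{m\times k}$, $\varepsilon>0$ and a subspace $Q\subseteq\R^m$
of dimension $r$. For $y\in Q$ let $S=S(y)=(G+yw')'(G+yw')+\varepsilon I$.
Moving $y$ to $y+s\eta$, with $|\eta|=1$, adds $s(wz'+zw')+s^2ww'$ to $S$,
where $z=(G+yw')'\eta$. The second derivative of $\log F(S(y))$ along $\eta$ is
therefore $w'S^{-1}Dw+\mathcal H(z)$. As $\eta$ runs through an orthonormal
basis of $Q$, the vectors $z$ satisfy $\sum zz'\preceq S$. By \eqref{eq:D} and
\eqref{eq:trace}, the Laplacian on $Q$ obeys
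\[
 \Delta_Q\log F(S(y))\ \ge\ w'D\left\{(r-k-1)S^{-1}-cI\right\}w .
\]
Here $r-k-1=m-k_1-k\ge7m/8$ and $c\le1/16$. Using \eqref{eq:D} and
$7/72-1/16\ge1/29$, we conclude that
\begin{equation}\label{eq:lap}
 \Delta_Q\log F(S(y))\ge|w|^2\,\psi(\|S(y)\|),\qquad
 \psi(s)=\frac{e^{-9m/32}}{29}\,1\{s\le9m\}-\frac1{16}\,1\{s>14m\}.
\end{equation}

\emph{Step 3: a covariance identity.} Let $h(s)=\Pr(\chi^2_{k_1}\le c_1s)$. Let
$y$ be standard normal in $\R^r$, and let $g$ be the density of $\chi=|y|^2$.
Then $Eh(\chi)=\pi_1$. Define
\begin{gather*}
 \kappa(s)=\frac1{s\,g(s)}\int_0^\infty
 \Pr(\chi\le s\wedge\delta)\Pr(\chi>s\vee\delta)\,h'(\delta)\,d\delta,\\
 U(s)=\frac14\int_0^\infty\kappa(s+x)\,e^{-x/2}\,dx .
\end{gather*}
We claim that
\begin{equation}\label{eq:U}
 0\le U\le1,\qquad\text{and}\qquad
 U(s)\ge\frac{\pi_1e^{-m/10}}{31m^2}\quad\text{for }s\le9m .
\end{equation}

For the upper bound, $s\,g(s)\kappa(s)\le\min\{\Pr(\chi\le s),\Pr(\chi>s)\}$.
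If $s\le r-2$, then $g$ increases on $[0,s]$, so $\Pr(\chi\le s)\le s\,g(s)$.
If $s>r-2$, then, since $r\ge4$,
\[
 \frac{\Pr(\chi>s)}{s\,g(s)}=\int_1^\infty x^{r/2-1}e^{-s(x-1)/2}\,dx
 \le\int_1^\infty(xe^{1-x})^{r/2-1}\,dx\le2 .
\]
Hence $\kappa\le2$ and $U\le1$.

For the lower bound, write $h'(\delta)=K\delta^{k_1/2-1}e^{-c_1\delta/2}$. Then
$h(s)\le2Ks^{k_1/2}$. Also
$E\chi^{k_1}=r(r+2)\cdots(r+2k_1-2)\le m^{k_1}$ by the inequality between
arithmetic and geometric means. It follows that $\pi_1\le2Km^{k_1/2}$, and so
\[
 \delta h'(\delta)\ \ge\ \tfrac12\pi_1\,2^{-k_1/2}e^{-c_1m}\ \ge\ \tfrac12\pi_1e^{-m/10}
 \qquad\text{for }m/2\le\delta\le2m .
\]
Since $15m/16\le r\le m$, Chebyshev's inequality gives
$\Pr(m/2\le\chi\le2m)\ge1-2m/(7m/16)^2\ge1/3$. For every $x>0$ we have
$\Pr(\chi\le x)\ge2x\,g(x)/r$ and $\Pr(\chi>x)\ge2g(x)$. Consequently, for
$s\le10m$,
\[
 \kappa(s)\ \ge\ \frac4r\int_{m/2}^{2m}\frac{\delta h'(\delta)}{s\vee\delta}\,g(\delta)\,d\delta
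 \ \ge\ \frac{\pi_1e^{-m/10}}{15m^2}.
\]
Restricting the integral that defines $U$ to $x\le m$ proves \eqref{eq:U}.

Let $\phi$ be a bounded smooth function on $\R^r$ whose Laplacian grows at most
polynomially, and let a bar denote the average over the sphere $|y|^2=s$.
Hoeffding's covariance formula and the divergence theorem give, respectively,
\[
 \Cov\left(h(\chi),\bar\phi(\chi)\right)=\int_0^\infty s\,g(s)\kappa(s)\,\bar\phi'(s)\,ds,
 \qquad
 \bar\phi'(s)=\frac1{4s^{r/2}}\int_0^sx^{r/2-1}\,\overline{\Delta\phi}(x)\,dx .
\]
Substitute the second formula in the first and change the order of integration.
Since $g(s)$ is proportional to $s^{r/2-1}e^{-s/2}$, the result is
\begin{equation}\label{eq:green}
 \Cov\left(h(|y|^2),\phi(y)\right)=E\left[U(|y|^2)\,\Delta\phi(y)\right].
\end{equation}

\emph{Step 4: the sign of the covariance.} For a unit vector $u\in\R^{k_1}$ put
$s_u=1/(u'S_1^{-1}u)$, so that $s_u\le\|S_1\|$. Polar coordinates for $\zeta$
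show that $F_1(S_1)$ is the average of $h(s_u)$ over the unit sphere. It is
therefore enough to show that $\Cov(h(s_u),\Pi)\ge0$ for each $u$.

Let $v=B_1u$, and let $Q$ be the orthogonal complement in $\R^m$ of
$\{YB_1e:e\perp u\}$. Almost surely $Q$ has dimension $r$. Let $y$ be the
projection of $Yv$ on $Q$, and let $Y^0=Y-yv'$. The Schur complement formula
gives $s_u=|y|^2$. The subspace $Q$ is determined by
$Y(I-vv')=Y^0(I-vv')$, which is independent of $Yv$. Hence, given $Y^0$, the
vector $y$ is standard normal on $Q$. Moreover,
\[
 YB_j=Y^0B_j+yw_j',\qquad w_j=B_j'v .
\]

Set $\Pi_\varepsilon=\prod_{j\ge2}F_j(S_j+\varepsilon I)$. By \eqref{eq:logF},
the first two derivatives of $\log F_j$ are bounded on
$\{S\succeq\varepsilon I\}$. So, given $Y^0$, identity \eqref{eq:green} applies
to $\Pi_\varepsilon$ as a function of $y$. By \eqref{eq:lap},
\[
 \Delta_Q\Pi_\varepsilon\ \ge\ \Pi_\varepsilon\,\Delta_Q\log\Pi_\varepsilon
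 \ \ge\ \Pi_\varepsilon\sum_{j\ge2}|w_j|^2\,\psi(\|S_j\|+\varepsilon).
\]
Because $E[h(s_u)\mid Y^0]$ is constant, the covariance of $h(s_u)$ and
$\Pi_\varepsilon$ is the mean of their conditional covariance. Taking this mean
and letting $\varepsilon\downarrow0$ by bounded convergence, we find
\begin{equation}\label{eq:key}
 \Cov(h(s_u),\Pi)\ \ge\ \sum_{j\ge2}|w_j|^2\,
 E\left[U(s_u)\,\Pi\,\psi(\|S_j\|)\right].
\end{equation}

Since $k_j\le m/16$, fact (C) gives $\Pr(\|S_j\|>9m)\le e^{-3m/2}$ and
$\Pr(\|S_j\|>14m)\le e^{-3m}$ for every $j$. By \eqref{eq:mass}, the integral
of $\Pi$ over $\{\|S_1\|\le9m,\ \|S_j\|\le9m\}$ is at least
$E\Pi-2e^{-3m/2}\ge E\Pi/2$. With \eqref{eq:U} and \eqref{eq:mass}, each
expectation in \eqref{eq:key} is thus at least
\[
 \frac{\pi_1e^{-m/10}}{31m^2}\cdot\frac{e^{-9m/32}}{29}\cdot\frac{E\Pi}2-\frac{e^{-3m}}{16}
 \ \ge\ \frac{e^{-1.4m}}{1800m^2}-\frac{e^{-3m}}{16},
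\]
which is positive for $m\ge16$. This completes the induction.

If the $Z_{J_j}$ are independent, so are the $H_j$, and equality holds.
Otherwise, label the panels so that $B_2'B_1\ne0$. Then $w_2\ne0$ for almost
every $u$, and \eqref{eq:key} makes the inequality strict.
\end{proof}

\begin{remark}\label{rem:notsub}
With $Q=\R^m$ and $\varepsilon=0$, \eqref{eq:trace} is an equality, and the
Laplacian of $\log F$ equals $w'D\{((m-k)I-D)S^{-1}-cI\}w$. This is negative
when $cS\succ mI$ and $w\neq0$. The hypotheses on $t_j$ and $\prod_j\pi_j$
ensure that the region where subharmonicity fails carries little weight in
\eqref{eq:key}.
\end{remark}

With equal levels, the hypotheses reduce to one condition on $m$.

\begin{corollary}\label{cor:sidak}
Let $0<\alpha\le1/2$ and $k=\max_jk_j$, and suppose that
$m\ge25k+65\log(q/\alpha)$. If each ellipsoid has level $(1-\alpha)^{1/q}$, then
the minimum of the joint coverage over all $\Sigma$ with nonsingular diagonal
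blocks is exactly $1-\alpha$.
\end{corollary}

\begin{proof}
We need only check that $t_j^2\le m/16$. By Markov's inequality,
\[
 \Pr(H_j>m/16)\le E\,e^{\chi^2_{k_j}/4}\;E\,e^{-\chi^2_{m-k_j+1}/64}
 \le2^{k/2}(33/32)^{-(m-k)/2}\le e^{(25k-m)/65}.
\]
The last term is at most $\alpha/q$, and $\alpha/q\le1-(1-\alpha)^{1/q}$.
\end{proof}

\section{Simultaneous confidence intervals}\label{sec:rect}

Hyperrectangles are easier to draw than ellipsoids, and we turn to them now.
Let $T_i=Z_i/\sqrt{W_{ii}/m}$ be the Student statistic of the $i$th coordinate,
and for fixed critical values $t_1,\dots,t_p$ let
\[
 A_j=\left\{|T_i|\le t_i\text{ for all }i\in J_j\right\}.
\]
A panel may now have far more than $m$ coordinates. The probability $\Pr(A_j)$
reflects the correlation within the panel, so \eqref{eq:product} gives up only
the dependence between panels.

We need one more known fact, Nazarov's inequality \citep{Nazarov,CCK}.
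\begin{enumerate}
\item[(N)] If $\zeta\in\R^d$ is centered normal with unit variances, then
$\Pr(\zeta\le a+\delta\mathbf 1)-\Pr(\zeta\le a)\le\delta(\sqrt{2\log d}+2)$ for
all $a\in\R^d$ and $\delta>0$.
\end{enumerate}

\begin{theorem}\label{thm:rect}
There is an absolute constant $C$ with the following property. Suppose that the
correlation matrix of each $Z_{J_j}$ has smallest eigenvalue at least
$\lambda>0$, that $1\le t_i\le t$ for all $i$, that $\log(2p)\le t^2$, and that
$\prod_j\Pr(A_j)\ge1/2$. If $m\ge Ct^6/\lambda^2$, then \eqref{eq:product}
holds.
\end{theorem}

\begin{proof}
\emph{Step 1: reduction.} Note that $\lambda\le1\le t$. Rescale so that
$\Sigma$ is a correlation matrix with entries $\rho_{il}$, and represent $Z$
and $W$ as in the previous proof. The columns $v_i$ of $V$ are unit vectors
with $v_i'v_l=\rho_{il}$. Put
\[
 y_i=Yv_i,\qquad b_i=t_i/\sqrt m,\qquad a_i(Y)=b_i|y_i| .
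\]
We take $C\ge5$, so $b_i\le1$ and $m\ge5$. By (R),
$\Pr(\bigcap_jA_j)\ge E\prod_j\Pr(A_j\mid Y)$. As before, induction on $q$
reduces the theorem to the inequality $\Cov(f(Y),\tilde f(Y))\ge0$ for
\[
 f(Y)=\Pr(A_1\mid Y),\qquad\tilde f(Y)=\prod_{j\ge2}\Pr(A_j\mid Y),
\]
and allows us to assume that $Ef\ge1/2$ and $E\tilde f\ge1/2$.

Both functions have the form $\Phi(a(Y))$, where
$\Phi(a)=\Pr(|\zeta_i|\le a_i\text{ for all }i)$ and $\zeta$ is a centered
normal vector with unit variances and covariance $\succeq\lambda I$. For $f$
the indices run over $J_1$. For $\tilde f$ they run over the complement of
$J_1$, and the covariance is block diagonal. Steps 2 and 3 apply to both
functions and are written for $f$.

\emph{Step 2: derivatives of $\Phi$.} Write $\Phi_i=\partial\Phi/\partial a_i$.
Split $\zeta$ into independent parts $\zeta^0$ and $N(0,\lambda I)$. Then
$\Phi(a)=E\prod_i\phi(a_i,\zeta^0_i)$, where
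\[
 \phi(a,x)=\frac1{\sqrt{2\pi\lambda}}\int_{-a}^ae^{-(z-x)^2/(2\lambda)}\,dz
 =\frac{2e^{-x^2/(2\lambda)}}{\sqrt{2\pi\lambda}}\int_0^a\cosh(zx/\lambda)\,e^{-z^2/(2\lambda)}\,dz .
\]
Let dots denote derivatives in $a$, and put $\ell=\dot\phi/\phi$. The second
expression gives $\ell\ge a^{-1}e^{-a^2/(2\lambda)}$ and
$\ddot\phi\ge-(a/\lambda)\dot\phi$. Thus
$\dot\ell\ge-(a/\lambda+\ell)\ell$. Also, as a function of $a$, $\phi$ is
proportional to
\[
 a\,e^{-a^2/(2\lambda)}\int_{-1}^1\exp\left\{\frac{a^2(1-z^2)}{2\lambda}+\frac{azx}\lambda\right\}dz ,
\]
and this integral is log-convex in $a$. Hence $\dot\ell\ge-\mu^2$, where
$\mu=a^{-1}+\lambda^{-1/2}$. Using the first bound on $\dot\ell$ when
$\ell\le\mu$ and the second when $\ell>\mu$, we get
$\dot\ell\ge-(a/\lambda+\mu)\ell$.

The Hessian of $\prod_i\phi(a_i,\zeta_i^0)$ is this product multiplied by
$(\ell_i\ell_l)_{i,l}+\diag(\dot\ell_i)$. Taking expectations, we see that if
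all $a_i$ lie in $[1/2,2t]$, then
\begin{equation}\label{eq:lower}
 \Phi_i\ge\Phi\,a_i^{-1}e^{-2t^2/\lambda},\qquad
 \nabla^2\Phi\succeq-(5t/\lambda)\,\diag(\Phi_i).
\end{equation}
Fact (N), applied to $(\zeta,-\zeta)$, gives $\sum_i\Phi_i\le4t$ for all $a$.
By (P), $\Phi$ is log-concave, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:upper}
 \nabla^2\Phi\preceq\nabla\Phi\,\nabla\Phi'/\Phi\preceq(4t/\Phi)\,\diag(\Phi_i).
\end{equation}
Finally, $|\dot\phi|\le\lambda^{-1/2}$ and $|\ddot\phi|\le\lambda^{-1}$. So for
all $a$,
\begin{equation}\label{eq:crude}
 0\le\Phi_i\le1/\lambda,\qquad\|\nabla^2\Phi\|\le p/\lambda .
\end{equation}

\emph{Step 3: the Hessian of $f$.} Identify $\R^{m\times p}$ with
$\R^m\otimes\R^p$. Let $e_i=y_i/|y_i|$ and $\omega_i=b_i\Phi_i/|y_i|$, and
define the positive semidefinite matrices
\[
 \mathcal P=\sum_i\omega_i\,I_m\otimes v_iv_i',\qquad
 \mathcal Q=\sum_i\omega_i\,e_ie_i'\otimes v_iv_i' .
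\]
By the chain rule, $\nabla^2f=\mathcal P+\mathcal R$, where for
$G\in\R^{m\times p}$
\[
 \mathcal R[G,G]=-\mathcal Q[G,G]+z'(\nabla^2\Phi)z,\qquad z_i=b_i\,e_i'Gv_i .
\]
Call $Y$ \emph{regular} for $f$ if $f(Y)\ge1/4$ and
$\sqrt m/2\le|y_i|\le2\sqrt m$ for all indices $i$ of $f$. In that case
$a_i\in[1/2,2t]$. Since $b_i^2\Phi_i=a_i\omega_i$, \eqref{eq:lower} and
\eqref{eq:upper} give, for regular $Y$,
\begin{equation}\label{eq:regular}
 \pm\mathcal R\preceq K\mathcal Q\quad\text{with }K=33t^2/\lambda,\qquad\qquad
 \omega_i\ge\frac{e^{-2t^2/\lambda}}{16m}.
\end{equation}
For every $Y$ with all $y_i\ne0$, \eqref{eq:crude} gives
\begin{equation}\label{eq:everywhere}
 \pm\nabla^2f\preceq\sum_i\beta_i\,I_m\otimes v_iv_i',\qquad
 \beta_i=(p+|y_i|^{-1})/\lambda .
\end{equation}
As $m\ge5$, we have $E|y_i|^{-4}\le1$ and $(E\beta_i^4)^{1/4}\le2p/\lambda$.

The function $f$ is Lipschitz with constant $4t^2/\sqrt m$, because
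$\sum_ib_i\Phi_i$ never exceeds this number. By (C),
$\Pr(f<1/4)\le e^{-m/(512t^4)}$. The Chernoff bound shows that each $|y_i|$
leaves $[\sqrt m/2,2\sqrt m]$ with probability at most $2e^{-m/4}$.

\emph{Step 4: the sign of the covariance.} Let
$Y^\tau=\tau Y+\sqrt{1-\tau^2}\,Y^*$, where $Y^*$ is an independent copy of
$Y$. The functions $f$ and $\tilde f$ are Lipschitz, are smooth off finitely
many subspaces of codimension $m$, and have square integrable Hessians. Hence
they lie in the second-order Gaussian Sobolev space. They are also even, so
their Hermite expansions have no linear term. Because
$n(n-1)\int_0^1(1-\tau)\tau^{n-2}d\tau=1$ for $n\ge2$, these expansions give
\begin{equation}\label{eq:hermite}
 \Cov\left(f(Y),\tilde f(Y)\right)=\int_0^1(1-\tau)\,
 E\left\langle\nabla^2f(Y),\nabla^2\tilde f(Y^\tau)\right\rangle d\tau ,
\end{equation}
with the trace inner product. \citet{Hu} used this kind of identity to prove a
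correlation inequality for convex functions.

Let tildes mark the quantities of Step 3 for $\tilde f$ at $Y^\tau$, and put
\[
 \Gamma=\sum_{i\in J_1}\sum_{l\notin J_1}\rho_{il}^2,\qquad
 \Omega=\sum_{i\in J_1}\sum_{l\notin J_1}\omega_i\tilde\omega_l\,\rho_{il}^2 .
\]
Then $\langle\mathcal P,\tilde{\mathcal P}\rangle=m\Omega$,
$\langle\mathcal P,\tilde{\mathcal Q}\rangle=\langle\mathcal Q,\tilde{\mathcal P}\rangle=\Omega$
and $\langle\mathcal Q,\tilde{\mathcal Q}\rangle\le\Omega$. For symmetric
matrices, $\pm R_1\preceq M_1$ and $\pm R_2\preceq M_2$ imply
$\langle R_1,R_2\rangle\ge-\langle M_1,M_2\rangle$. To see this, add the
nonnegative numbers $\langle M_1+R_1,M_2+R_2\rangle$ and
$\langle M_1-R_1,M_2-R_2\rangle$.

Suppose that $Y$ is regular for $f$ and $Y^\tau$ is regular for $\tilde f$. For
large $C$ we have $2K+K^2\le m/2$, and \eqref{eq:regular} gives
\[
 \left\langle\nabla^2f(Y),\nabla^2\tilde f(Y^\tau)\right\rangle
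 \ge(m-2K-K^2)\,\Omega\ge\frac{e^{-4t^2/\lambda}}{512m}\,\Gamma .
\]
The complementary event has probability at most
$\epsilon=4p\,e^{-m/(512t^4)}$. On it, \eqref{eq:everywhere} bounds the inner
product below by $-m\sum_{i,l}\beta_i\tilde\beta_l\rho_{il}^2$. By H\"older's
inequality, the expectation in \eqref{eq:hermite} is therefore at least
\[
 \Gamma\left\{(1-\epsilon)\frac{e^{-4t^2/\lambda}}{512m}-\frac{4mp^2}{\lambda^2}\sqrt\epsilon\right\}.
\]
Put $x=m/t^4$, so that $x\ge Ct^2/\lambda^2\ge C$. Each of $\log p$,
$t^2/\lambda$, $\log t$ and $\log(1/\lambda)$ is at most $x/C$, and
$\log m=\log x+4\log t$. Meanwhile $\sqrt\epsilon=2\sqrt p\,e^{-x/1024}$. The
term in braces is thus positive when $C$ is a large enough absolute constant.
\end{proof}

Royen's inequality holds for all thresholds and all correlation matrices. Its
Studentized version does not.

\begin{theorem}\label{thm:counter}
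For every $m\ge1$ and every $t\ge2m$ there is a $3\times3$ covariance matrix
such that $A_1=\{|T_1|\le t,\ |T_2|\le t\}$ and $A_2=\{|T_3|\le t\}$ satisfy
$\Pr(A_1\cap A_2)<\Pr(A_1)\Pr(A_2)$.
\end{theorem}

\begin{proof}
Let $(x_0,y_0)$ and $(x,y)$ be independent standard normal vectors in
$\R\times\R^m$, and let $b=t/\sqrt m$. Give the three coordinates the data
$(x_0,y_0)+s(x,y)$, $(x_0,y_0)-s(x,y)$ and $(x,y)$, where $s\ge0$. Then
$A_2=\{|x|\le b|y|\}$, and $A_1$ requires $|x_0\pm sx|\le b|y_0\pm sy|$ for both
signs. At $s=0$ the two events are independent.

Put $e=y_0/|y_0|$. Given $(y_0,x,y)$, the event $A_1$ confines $x_0$ to an
interval whose endpoints, as $s\downarrow0$, are
\[
 -b|y_0|+s\,|x+b\,e'y|+o(s)\qquad\text{and}\qquad b|y_0|-s\,|x-b\,e'y|+o(s).
\]
They are Lipschitz in $s$ with the integrable constant $|x|+b|y|$. The
direction $e$ is uniform and independent of $|y_0|$. Writing $\varphi$ for the
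standard normal density, dominated convergence gives
\[
 \lim_{s\downarrow0}\frac{\Cov(1_{A_1},1_{A_2})}s
 =-2\,E\varphi(b|y_0|)\,\Cov(R,1_{A_2}),\qquad
 R=E\left[\,|x-b\,e'y|\;\middle|\;x,y\right].
\]
On $A_2^c$ we have $R=|x|\le|(x,y)|$. The event $A_2$ depends only on the
direction of $(x,y)$, so $E[R\mid A_2^c]\le E|(x,y)|\le\sqrt{m+1}$. On the other
hand, $ER=\sqrt{2(1+b^2)/\pi}>\sqrt{m+1}$, because $b^2\ge4m$. Hence
$\Cov(R,1_{A_2})>0$, and the claim holds for all small $s>0$.
\end{proof}

\section{Applications}\label{sec:appl}

\subsection{Variance estimation with a fixed number of batches}

Let $\{X_n\}$ be strictly stationary, with strong mixing coefficients
$\alpha_X(n)\to0$. Let $\hat\theta_n$, computed from $X_1,\dots,X_n$, estimate
$\theta\in\R^p$. Assume that, for some function $\Psi$,
\begin{equation}\label{eq:linear}
 \sqrt n\,(\hat\theta_n-\theta)=\frac1{\sqrt n}\sum_{i=1}^n\Psi(X_i)+o_p(1)
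 \ \overset{d}{\to}\ N_p(0,\Sigma).
\end{equation}
For a vector of sample means and quantiles, \citet{RFVJ} derive
\eqref{eq:linear} from moment, smoothness and mixing rate conditions in the
proof of their Theorem~1.

Cut a run of length $n=ab$ into $a=m+1$ batches of length $b$. Let
$\hat\theta^{(l)}$ be the estimate computed from the $l$th batch alone, let
$\bar\theta$ be the average of these estimates, and set
\[
 \hat\Sigma=\frac bm\sum_{l=1}^a
 \bigl(\hat\theta^{(l)}-\bar\theta\bigr)\bigl(\hat\theta^{(l)}-\bar\theta\bigr)' .
\]
Holding $a$ fixed is a standard device in output analysis \citep{GI,MG}. For
quantiles, it removes the need to estimate a density.

\begin{corollary}\label{cor:mcmc}
Assume \eqref{eq:linear}, and compute the statistics $H_j$ or $T_i$ with
$\sqrt n(\hat\theta_n-\theta)$ in place of $Z$ and $m\hat\Sigma$ in place of
$W$. Suppose that the hypotheses of Theorem~\ref{thm:ellipsoid} or,
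respectively, Theorem~\ref{thm:rect} hold for $\Sigma$ and $m$. As
$b\to\infty$ with $a$ and $p$ fixed, the joint coverage of the $q$ regions
converges to a limit that is at least the product of their limiting coverages.
\end{corollary}

\begin{proof}
By stationarity and \eqref{eq:linear}, $\sqrt b(\hat\theta^{(l)}-\theta)$
differs by $o_p(1)$ from the normalized sum of $\Psi(X_i)$ over the $l$th batch.
Deleting the last $d$ terms of each batch, for fixed $d$, changes these sums by
$o_p(1)$. By the covariance inequality for bounded functions of a strongly
mixing process \citep{IL}, the joint characteristic function of the shortened
sums is within $16m\,\alpha_X(d)$ of the product of the marginal ones. Letting
$b\to\infty$ and then $d\to\infty$ shows that the vectors
$\sqrt b(\hat\theta^{(l)}-\theta)$ converge jointly to independent
$N_p(0,\Sigma)$ vectors.

By \eqref{eq:linear} again, $\sqrt n(\hat\theta_n-\bar\theta)=o_p(1)$. Thus
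$(\sqrt n(\hat\theta_n-\theta),m\hat\Sigma)$ converges in distribution to
$(Z,W)$. The boundaries of the coverage events have limiting probability zero,
so the two theorems apply to the limits.
\end{proof}

\subsection{Credible intervals and boxplots}

By the Cauchy--Schwarz inequality, the ellipsoid for a panel $J=J_j$ covers its
target exactly when the intervals
\[
 u'\hat\theta_{n,J}\ \pm\ t_j\sqrt{u'\hat\Sigma_Ju/n},\qquad u\in\R^{k_j},
\]
all cover theirs. In Example~\ref{ex:intro}, the multiplier $t_j=2.97$
therefore serves at once for the endpoints, the midpoint and the length of all
eight credible intervals. Projecting a single 16-dimensional Wald ellipsoid
would require a multiplier of about $5$.

For side-by-side boxplots of three methods, each box is a panel of three
quartiles. With $q=k=3$ and $\alpha=.10$, Corollary~\ref{cor:sidak} applies to
$300$ batches. Under \eqref{eq:linear}, with nonsingular $\Sigma_{J_j}$, the
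resulting intervals cover every quartile and every interquartile range with
limiting probability at least $.90$.

\section{Final Remarks}\label{sec:final}

Within the ranges of Theorems~\ref{thm:ellipsoid} and~\ref{thm:rect},
confidence levels may be multiplied across panels just as if the covariance
matrix were known, although the panels are Studentized with the same batches.
As in the classical case, the numerical gain over Bonferroni's correction is
small at conventional levels. The product, however, is the exact worst case, so
it cannot be improved without information about the dependence between panels.

We have not proved the inequality for ellipsoids without restrictions, and we
know of no counterexample to it. For hyperrectangles,
Theorem~\ref{thm:counter} shows that some restriction is needed. Its example
has both a large critical value and a nearly singular panel, so it does not
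show that either hypothesis of Theorem~\ref{thm:rect} is needed on its own.
Finally, the critical values here are nonrandom. The results do not cover a
critical value that is computed from the estimated correlation matrix, such as
that of \citet{RFVJ}.

\begin{thebibliography}{99}

\bibitem[Chernozhukov et al.(2017)]{CCK}
Chernozhukov, V., Chetverikov, D., and Kato, K. (2017). Detailed proof of
Nazarov's inequality. arXiv:1711.10696.

\bibitem[Davidson and Szarek(2001)]{DS}
Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random
matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach
Spaces, Vol.~I}, 317--366. North-Holland.

\bibitem[Dunn(1958)]{Dunn}
Dunn, O. J. (1958). Estimation of the means of dependent variables.
\emph{Annals of Mathematical Statistics}, 29:1095--1111.

\bibitem[Glynn and Iglehart(1990)]{GI}
Glynn, P. W. and Iglehart, D. L. (1990). Simulation output analysis using
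standardized time series. \emph{Mathematics of Operations Research}, 15:1--16.

\bibitem[Halperin(1967)]{Halperin}
Halperin, M. (1967). An inequality on a bivariate Student's ``t''
distribution. \emph{Journal of the American Statistical Association},
62:603--606.

\bibitem[Hu(1997)]{Hu}
Hu, Y. (1997). It\^o--Wiener chaos expansion with exact residual and
correlation, variance inequalities. \emph{Journal of Theoretical Probability},
10:835--848.

\bibitem[Ibragimov and Linnik(1971)]{IL}
Ibragimov, I. A. and Linnik, Y. V. (1971). \emph{Independent and Stationary
Sequences of Random Variables}. Wolters-Noordhoff.

\bibitem[Karlin and Rinott(1981)]{KR}
Karlin, S. and Rinott, Y. (1981). Total positivity properties of absolute value
multinormal variables with applications to confidence interval estimates and
related probabilistic inequalities. \emph{Annals of Statistics}, 9:1035--1049.

\bibitem[Khatri(1967)]{Khatri}
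Khatri, C. G. (1967). On certain inequalities for normal distributions and
their applications to simultaneous confidence bounds. \emph{Annals of
Mathematical Statistics}, 38:1853--1867.

\bibitem[Mart\'inez and Ortega-Moreno(2026)]{MO}
Mart\'inez, \'A. D. and Ortega-Moreno, O. (2026). Aomoto interpolation and
Coxeter systems. arXiv:2607.24566.

\bibitem[Mu\~noz and Glynn(2001)]{MG}
Mu\~noz, D. F. and Glynn, P. W. (2001). Multivariate standardized time series
for steady-state simulation output analysis. \emph{Operations Research},
49:413--422.

\bibitem[Nazarov(2003)]{Nazarov}
Nazarov, F. (2003). On the maximal perimeter of a convex set in $\R^n$ with
respect to a Gaussian measure. In \emph{Geometric Aspects of Functional
Analysis}, Lecture Notes in Mathematics 1807, 169--187. Springer.

\bibitem[Ouimet and Greaves(2026)]{OG}
Ouimet, F. and Greaves, D. (2026). A proof of the strong Gaussian product
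inequality conjecture. arXiv:2609.20234.

\bibitem[Pr\'ekopa(1973)]{Prekopa}
Pr\'ekopa, A. (1973). On logarithmic concave measures and functions.
\emph{Acta Scientiarum Mathematicarum (Szeged)}, 34:335--343.

\bibitem[Robertson et al.(2021)]{RFVJ}
Robertson, N., Flegal, J. M., Vats, D., and Jones, G. L. (2021). Assessing and
visualizing simultaneous simulation error. \emph{Journal of Computational and
Graphical Statistics}, 30:324--334. arXiv:1904.11912.

\bibitem[Royen(2014)]{Royen}
Royen, T. (2014). A simple proof of the Gaussian correlation conjecture
extended to multivariate gamma distributions. \emph{Far East Journal of
Theoretical Statistics}, 48:139--145.

\bibitem[Scott(1967)]{Scott}
Scott, A. (1967). A note on conservative confidence regions for the mean of a
multivariate normal. \emph{Annals of Mathematical Statistics}, 38:278--280.

\bibitem[\v{S}id\'ak(1967)]{Sidak67}
\v{S}id\'ak, Z. (1967). Rectangular confidence regions for the means of
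multivariate normal distributions. \emph{Journal of the American Statistical
Association}, 62:626--633.

\bibitem[\v{S}id\'ak(1971)]{Sidak71}
\v{S}id\'ak, Z. (1971). On probabilities of rectangles in multivariate Student
distributions: their dependence on correlations. \emph{Annals of Mathematical
Statistics}, 42:169--175.

\bibitem[Wang(2026)]{Wang}
Wang, H. (2026). A subharmonicity principle with applications to product
inequalities. arXiv:2611.40994.

\end{thebibliography}

\end{document}
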